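# A safeguarded two-step Levenberg–Marquardt method of arbitrary order for all Hölder exponents in polynomially bounded o-minimal structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Yang and Cao proved that their two-step Levenberg–Marquardt method has order $\nu\gamma+\gamma^2(1+\nu)$ if the Hölder exponents $\gamma$ of the error bound and $\nu$ of the Jacobian satisfy $\nu>\max\{2(1/\gamma-1),1/(2\gamma)\}$. By adding a finite derivative-free search, we remove this restriction for maps $F$ that are definable near a solution in a polynomially bounded o-minimal structure. For any prescribed $Q>1$ and every starting point near the solution, the residual converges with Q-order $Q$, and the distance to the solution set with order $\gamma Q$. An iteration uses one Jacobian and a bounded number of function values. Solutions may be nonisolated and of any corank. Conversely, if an o-minimal structure contains the restricted analytic functions and is not polynomially bounded, no deterministic first-order method attains an order above one on all definable problems satisfying the Hölderian conditions. The results assume exact real arithmetic, and the cost of an iteration depends on $F$ and $Q$ and may be very large.

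**Keywords:** nonlinear equations; Levenberg–Marquardt method; Hölderian local error bound; singular solution; o-minimal structure

**Mathematics Subject Classification:** 65H10, 65K05, 03C64

## 1. Introduction

Nonlinear systems often have singular or nonisolated solutions, near which Newton-type methods can lose their speed. We study

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$, with Jacobian $J$ and nonempty zero set $X^*$. Norms are Euclidean, $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg–Marquardt (LM) step with parameter $\lambda_k>0$ is

$$\tilde d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Yamashita and Fukushima [1] established quadratic convergence under a local error bound. Fan [2, 3] reached order three by reusing $J_k$ in a second step

$$\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad y_k=x_k+\tilde d_k. \tag{1.3}$$

Later work [4–6] allows a Hölderian error bound of order $\gamma$ and a Jacobian that is Hölder continuous of order $\nu$. In this setting, Zhu, Yang and Cao [7, Theorem 3.1] showed that their accelerated adaptive two-step (AATLM) algorithm has order $\nu\gamma+\gamma^2(1+\nu)$ if

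$$\nu>\max\Big\{2\Big(\frac1\gamma-1\Big),\frac1{2\gamma}\Big\}. \tag{1.4}$$

Condition (1.4) implies $\gamma(1+\nu)>1$, which is also required in the recent Hölderian analysis of Lee and Wright [8]. However, $\gamma(1+\nu)\le1$ at every isolated solution where $J$ has a nontrivial kernel [4, Proposition 1]. In particular, the two Hölderian test problems of [7] violate (1.4).

Fast methods for singular solutions rely on further structure. Deflation [9, 10] uses higher derivatives at isolated zeros of polynomial or analytic systems. Endgames [11] use the Puiseux series of a homotopy path. Recently, Karapetyants, Kolmogorov and Zapata [12] obtained R-superlinear convergence from function and Jacobian values at isolated analytic zeros of corank one.

Our aim is a one-step estimate of the kind proved in [7], valid on a whole neighborhood, with no restriction on the exponents, the corank or the dimension of $X^*$. We assume instead that $F$ is definable in a polynomially bounded o-minimal structure. There are three contributions.

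First, we construct a search which uses only the current point and boundedly many function values, and reduces any sufficiently small residual $\delta$ to $\delta^Q$. It follows no path and needs no series expansion.

Second, we add this search to the AATLM algorithm and obtain any prescribed order for such $F$ (Theorem 3.1). We know of no earlier uniform estimate of this kind, even for semialgebraic $C^1$ maps. Under (1.4), and without definability, the method with $Q\le7/6$ coincides locally with the AATLM algorithm (Theorem 3.2).

Third, among o-minimal structures containing the restricted analytic functions, we show that polynomial boundedness is necessary and sufficient for an order above one (Corollary 4.1).

Section 2 presents the algorithm and its global convergence. Section 3 proves the convergence rate. Section 4 gives examples and the lower bound, and Section 5 concludes.

## 2. Algorithm and global convergence

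We first recall one iteration of [7], with zero tolerance and $\theta\in(0,1]$. It sets

$$\lambda_k=\mu_k\Big(\theta\frac{\|F_k\|}{1+\|F_k\|}+(1-\theta)\frac{\|J_k^TF_k\|}{1+\|J_k^TF_k\|}\Big),\qquad s_k=\tilde d_k+\alpha_k\hat d_k.$$

The step size comes from a Metropolis-type rule. With the initial value $\bar\alpha_0=1$ used in [7], it satisfies $\alpha_k\in[1,2]$, which is all we need. Let $r_k=Ared_k/Pred_k$, where

$$\begin{aligned}
Ared_k&=\|F_k\|^2-\|F(x_k+s_k)\|^2,\\
Pred_k&=\|F_k\|^2-\|F_k+J_k\tilde d_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2.
\end{aligned}$$

The iteration returns $x_k^{LM}=x_k+s_k$ if $r_k\ge q_0$, and $x_k^{LM}=x_k$ otherwise. The next parameter is

$$\mu_{k+1}=\begin{cases}a_1\mu_k,& r_k\le q_1,\\ \mu_k,& q_1<r_k\le q_2,\\ \max\{a_2\mu_k,m_0\},& r_k>q_2,\end{cases}$$

where $0<q_0<q_1<q_2<1$, $0<a_2<1<a_1$ and $\mu_0>m_0>0$. If $J_k^TF_k=0$, we put $x_k^{LM}=x_k$ and leave the parameters unchanged.

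The eigenvalues of $J_k(J_k^TJ_k+\lambda_kI)^{-1}J_k^T$ lie in $[0,1]$. Together with (1.2), this gives

$$\|F(y_k)+\alpha_kJ_k\hat d_k\|\le\|F(y_k)\|,\qquad Pred_k\ge\frac{\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k}. \tag{2.1}$$

The search is built on Schröder's iteration [13] for a scalar function $g$,

$$S_g(z)=z-\frac{g(z)g'(z)}{g'(z)^2-g(z)g''(z)},$$

which returns $\xi$ whenever $g(z)=A|z-\xi|^\beta$ with $A\beta\ne0$. Given approximations $u_i$ of $g(z+ih)$ for $i=-1,0,1$, its discrete form is

$$\hat S=z-\frac{u_0D_1}{D_1^2-u_0D_2},\qquad D_1=\frac{u_1-u_0}{h},\qquad D_2=\frac{u_1-2u_0+u_{-1}}{h^2}. \tag{2.2}$$

We apply (2.2) one coordinate at a time. When progress in one coordinate stops, the search measures the obstruction. This turns out to be a small function of the remaining coordinates, to which (2.2) is applied in turn.

**The search of depth $N$ at $x$.** Let $x=(x^{(1)},\dots,x^{(n)})$, $\delta=\|F(x)\|\in(0,1)$ and

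$$\Sigma=\{\delta^{p/q}: p,q\in\{1,\dots,N\}\}.$$

For $j=n,\dots,0$ and $v\in\mathbb R^j$, we define a finite list of numbers $Y_j(v)$. Undefined quotients are omitted.

Put $Y_n(v)=\{\|F(v)\|\}$ if $\|v-x\|\le\delta^{1/N}$, and $Y_n(v)=\emptyset$ otherwise.

For $j<n$, start with $Z(v)=\{x^{(j+1)}\}$ and perform $N$ rounds. Each round adds to $Z(v)$ all numbers (2.2) with

$$z\in\{\hat z+s,\hat z+2s\},\qquad s,h\in\Sigma,\qquad u_i\in Y_{j+1}(v,z+ih),$$

where $\hat z$ ranges over $Z(v)$ as it stood before the round. Then $Y_j(v)$ consists of

- all elements of $Y_{j+1}(v,\hat z)$ and $Y_{j+1}(v,\hat z+s)$, for $\hat z\in Z(v)$ and $s\in\Sigma$;
- all numbers $(z_1-z_2)^p/(z_3-z_4)^{p-1}$, for $z_1,\dots,z_4\in Z(v)$ and $p\in\{2,\dots,N\}$.

The search computes $Y_0$. It *succeeds* if, while doing so, it evaluates $F$ at a point with residual at most $\delta^Q$. It then returns such a point.

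**Algorithm 1** (AATLM algorithm with Schröder search).

**Step 0.** Choose $x_0$, $Q>1$ and the AATLM parameters. Set $k=0$.

**Step 1.** Put $\delta_k=\|F_k\|$. If $\delta_k=0$, stop. Otherwise compute $x_k^{LM}$ and update the AATLM parameters.

**Step 2.** If $\delta_k>1/2$, or if

$$\|F(x_k^{LM})\|\le\delta_k^Q\quad\text{and}\quad\|x_k^{LM}-x_k\|\le\delta_k^{1/2}, \tag{2.3}$$

set $x_{k+1}=x_k^{LM}$ and go to Step 4.

**Step 3.** Run the search at $x_k$ for $N=2,3,\dots,\lfloor1/\delta_k\rfloor$ until it succeeds, and let $x_{k+1}$ be the returned point. If it never succeeds, set $x_{k+1}=x_k^{LM}$.

**Step 4.** Increase $k$ by one and go to Step 1.

**Remark 2.1.** The number of function values in a search is bounded in terms of $n$ and $N$. The lists, the sets $Z(v)$ and the sets of evaluation points all increase with $N$. The algorithm does not use $\gamma$, $\nu$ or a formula for $F$.

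**Assumption 2.1.** *The set $\{x:\|F(x)\|\le\|F_0\|\}$ is bounded.*

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 1 stops at a solution or satisfies $\liminf_{k\to\infty}\|J_k^TF_k\|=0$.*

*Proof.* We use the standard trust-region argument. The residuals do not increase, so $x_k$ and $J_k$ are bounded. Suppose that $\|J_k^TF_k\|$ is eventually bounded away from zero. Then so is $\delta_k$, and the search succeeds only finitely often. For large $k$ we therefore have $x_{k+1}=x_k^{LM}$, $c_1\mu_k\le\lambda_k\le\mu_k$ and, by (2.1), $Pred_k\ge c_1/\mu_k$, for some $c_1>0$.

It follows that $\sum1/\mu_k$, taken over accepted steps, is finite. Rejected steps multiply $\mu_k$ by $a_1$, and always $\mu_{k+1}\ge a_2\mu_k$. Hence $\mu_k\to\infty$.

Both $\tilde d_k$ and $\hat d_k$ are $O(1/\mu_k)$. Uniform continuity of $J$ on bounded sets gives $Ared_k-Pred_k=o(1/\mu_k)$. Thus $r_k\to1$, and $\mu_k$ is eventually nonincreasing, a contradiction. □

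## 3. Convergence rate of the algorithm

Let $x^*\in X^*$, and let $\mathbb B(x^*,b)$ be the closed ball of radius $b>0$ about $x^*$.

**Assumption 3.1.** *There are $\gamma,\nu\in(0,1]$ and $c,\kappa_{hj}>0$ such that, for $x,y\in\mathbb B(x^*,b)$,*

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad\|J(y)-J(x)\|\le\kappa_{hj}\|y-x\|^\nu. \tag{3.1}$$

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. Real parameters are allowed in definitions. It is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is bounded by a power of its argument near $+\infty$. Examples are the semialgebraic sets, the structure $\mathbb R_{an}$ generated by the restricted analytic functions, its expansion by all real powers [14], and the structure $\mathbb R_{an^*}$ of convergent generalized power series [15].

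**Assumption 3.2.** *The restriction of $F$ to $\mathbb B(x^*,b)$ is definable in a polynomially bounded o-minimal structure.*

We use three basic facts [16]. Derivatives of definable functions are definable. A definable function of one variable is $C^3$ outside a finite set. In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded. We also use the following result.

**Preparation theorem** (van den Dries and Speissegger [17]). *Let $g:\mathbb R^{d+1}\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. There is a finite definable partition of $\mathbb R^{d+1}$ such that, on each part,*

$$g(w,z)=A(w)\,|z-\xi(w)|^\beta\,U(w,z),\qquad z\ne\xi(w),\qquad \tfrac12<U<\tfrac32, \tag{3.2}$$

*where $A$, $\xi$, $U$ and the power function $t\mapsto t^\beta$ are definable.*

We call $\xi(w)$ the *center* of the part.

To obtain uniform constants, we work in an elementary extension $\mathbb K$ of $\mathbb R$ with all its relations and functions, chosen $(2^{|\mathbb R|})^+$-saturated [18]. Every real function extends to $\mathbb K$, and first-order statements such as (3.2) and the mean value theorem remain true. Saturation means that a cover of an internal set by at most $2^{|\mathbb R|}$ internal sets has a finite subcover.

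The word "definable" still refers to the o-minimal structure. For a finite tuple $w$ in $\mathbb K$, a function is *definable over $w$* if it has the form $z\mapsto M(w,z)$, where $M$ is a definable real function. Let $K(w)$ be the set of values at $w$ of definable real functions. It is a field containing $\mathbb R$ and closed under definable functions. It contains the finitely many boundary points of every subset of $\mathbb K$ definable over $w$.

Fix a positive infinitesimal $\delta\in\mathbb K$ and put

$$\operatorname{ord}u=\operatorname{st}\frac{\log|u|}{\log\delta}\in[-\infty,+\infty],\qquad\operatorname{ord}0=+\infty,$$

where st denotes the standard part. Then $\operatorname{ord}(u+u')\ge\min\{\operatorname{ord}u,\operatorname{ord}u'\}$, with equality when the two orders differ. We write

- $u\lesssim u'$ if $|u|\le C|u'|$ for a real $C$;
- $u\asymp u'$ if $u\lesssim u'\lesssim u$;
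- $u\approx u'$ if $u=u'(1+e)$ with $\operatorname{ord}e>0$.

If two internal functions satisfy $\approx$ throughout an interval with endpoints in $\mathbb K$, saturation bounds the relative error there by a single positive real power of $\delta$.

The first lemma is an instance of the lifting of residue fields in [19]. We include its short proof.

**Lemma 3.1.** *Let $x\in\mathbb K^n$ be bounded by a real number. There is $x^\circ\in\mathbb K^n$ such that $\operatorname{ord}\|x-x^\circ\|>0$ and every nonzero element of $K(x^\circ)$ has order $0$.*

*Proof.* Choose the coordinates successively, and let $w$ be those already chosen. The required property holds for the empty tuple, whose field is $\mathbb R$. If $\operatorname{ord}(x^{(i)}-\xi)>0$ for some $\xi\in K(w)$, take $\xi$ as the next coordinate. This leaves the field unchanged. Otherwise $\operatorname{ord}(x^{(i)}-\xi)=0$ for all $\xi\in K(w)$, and we take $x^{(i)}$ itself. By (3.2), every nonzero element of $K(w,x^{(i)})$ then has order $0$. □

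Let $\Xi\subset\mathbb K$ be finite and let $\xi\in\Xi$. Let $\ell>0$ be a real number different from $\operatorname{ord}(\xi'-\xi)$ for all $\xi'\in\Xi$. With $\xi'$ ranging over $\Xi$, put

$$\rho_-=\max\{|\xi'-\xi|:\operatorname{ord}(\xi'-\xi)>\ell\},\qquad\rho_+=\min\big(\{1\}\cup\{|\xi'-\xi|:\operatorname{ord}(\xi'-\xi)<\ell\}\big).$$

The *gap* at $(\xi,\ell)$ and its *core* are

$$I=(2\rho_-,\rho_+/2),\qquad I^\circ=\{t>0:\operatorname{ord}\rho_+<\operatorname{ord}t<\operatorname{ord}\rho_-\}\subset I.$$

For $t\in I$ we have $t/2\le\mathrm{dist}(\xi+t,\Xi)\le t$.

**Lemma 3.2.** *Let finitely many functions $\mathbb K\to\mathbb K$ be definable over $w$, and let $z^\circ\in K(w)$. There is a finite set $\Xi\subset K(w)$ containing $z^\circ$ such that each of these functions $g$ is $C^3$ outside $\Xi$ and has the following properties.*

*(a) If $d=\mathrm{dist}(z,\Xi)>0$ and $|z'-z|\le d/2$, then $g^{(i)}(z')\lesssim g(z)/d^i$ for $0\le i\le3$. In particular, $g(z')\approx g(z)$ when $\operatorname{ord}((z'-z)/d)>0$.*

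*(b) For each gap $I$ at $(\xi,\ell)$ there are $A\in K(w)$ and $\beta\in\mathbb R$ such that $g(\xi+t)\asymp At^\beta$ on $I$ and $g(\xi+t)\approx At^\beta$ on $I^\circ$.*

*Proof.* Apply (3.2) to $g,g',g'',g'''$ and to $U'$, where $U$ is the piecewise defined factor in (3.2) for $g$. Undefined derivatives are set to zero. Let $\Xi$ consist of $z^\circ$, all centers, all boundary points of the parts, and all points where $g$ or $U$ is not $C^3$.

(a) On $[z-d/2,z+d/2]$, each $g^{(i)}$ either vanishes identically or varies by at most a real factor. The mean value theorem gives $d\,g^{(i+1)}(z)\lesssim g^{(i)}(z)$ for $i\le2$. Both assertions follow.

(b) Let $\xi'$ be a center. Then $|\xi+t-\xi'|\asymp t$ on $I$ if $\operatorname{ord}(\xi'-\xi)>\ell$, and $|\xi+t-\xi'|\asymp|\xi-\xi'|$ otherwise. On $I^\circ$ both relations hold with $\approx$. It therefore suffices to show that $U(\xi+t)\approx U_0$ on $I^\circ$ for some $U_0\in K(w)$.

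On $I$ the function $U'(\xi+t)$ has constant sign and is $\asymp Bt^\sigma$ for some $B\in\mathbb K$ and $\sigma\in\mathbb R$. The case $B=0$ is clear, so let $B\ne0$.

We first exclude $\sigma=-1$. In that case fix $t_1\in I^\circ$ and put

$$V(\tau)=\frac{U(\xi+\tau t_1)-U(\xi+t_1)}{B}.$$

Then $V(\tau)\asymp\log\tau$ uniformly for real $\tau\ge2$. On the other hand, one part of a preparation of $V$ contains all large real $\tau$. So $V(\tau)\asymp B'\tau^{\beta'}$ uniformly for those $\tau$, with $\beta'=0$ if the center is infinitely large. These two estimates are incompatible.

If $\sigma>-1$, let $U_0\in K(w)$ be the limit of $U(\xi+t)$ at the left end of $I$. Boundedness of $U$ gives $B\rho_+^{\sigma+1}\lesssim1$. Integration then gives $U(\xi+t)-U_0\lesssim(t/\rho_+)^{\sigma+1}$.

If $\sigma<-1$, boundedness gives $\rho_->0$ and $B\rho_-^{\sigma+1}\lesssim1$. With $U_0$ the limit at the right end, we get $U(\xi+t)-U_0\lesssim(\rho_-/t)^{|\sigma+1|}$.

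Both bounds have positive order on $I^\circ$, and $U_0\in[1/2,3/2]$. □

**Lemma 3.3.** *In Lemma 3.2(b), suppose that $A\beta\ne0$. Let $t\in I^\circ$ and $z=\xi+t$. Then*

$$\operatorname{ord}(S_g(z)-\xi)>\operatorname{ord}t. \tag{3.3}$$

*Moreover, if $\eta>0$ is real, $h\asymp\delta^\eta t$ and $u_i-g(z+ih)\lesssim\delta^{3\eta}g(z)$ for $i=-1,0,1$, then (2.2) is defined and*

$$\hat S-S_g(z)\lesssim\delta^\eta t. \tag{3.4}$$

*Proof.* Put $G=At^\beta$. For data as in the second assertion, Taylor's formula and Lemma 3.2(a) give

$$u_0-g(z)\lesssim\delta^\eta G,\qquad D_1-g'(z)\lesssim\delta^\eta G/t,\qquad D_2-g''(z)\lesssim\delta^\eta G/t^2. \tag{3.5}$$

For small enough $\eta$, the data $u_i=A(t+ih)^\beta$ are admissible by Lemma 3.2(b). Comparing their differences with the derivatives of $At^\beta$, we obtain

$$g'(z)=(\beta+e_1)G/t,\qquad g''(z)=(\beta(\beta-1)+e_2)G/t^2,$$

where $e_1$ and $e_2$ have positive order. Hence $gg'\approx\beta G^2/t$ and $g'^2-gg''\approx\beta G^2/t^2$ at $z$. This proves (3.3). These two relations and (3.5), now for arbitrary admissible data, prove (3.4). □

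The next lemma is the main step. Its use of a best approximable point is in the spirit of Kaplansky's treatment of valued fields [20].

**Lemma 3.4.** *Let Assumption 3.2 hold and let $Q>1$. There are $N_0\ge2$ and $\bar\delta>0$ such that the search of depth $N_0$ succeeds at every $x\in\mathbb B(x^*,b/2)$ with $0<\|F(x)\|\le\bar\delta$.*

*Proof.* Suppose not. By Remark 2.1 and saturation, there is $x\in\mathbb K^n$ with $\|x-x^*\|\le b/2$ such that $\delta=\|F(x)\|$ is a positive infinitesimal and the search at $x$ fails at every finite depth. Take $x^\circ$ from Lemma 3.1.

We write $Y_j^N(v)$ for the list at depth $N$. In this proof, $Y_j(v)$ and $Z(v)$ denote the unions over all finite depths. Call $v\in\mathbb K^j$ *near* if $\operatorname{ord}(v^{(i)}-x^{(i)})>0$ for all $i\le j$. Call it *successful* if computing some $Y_j^N(v)$ evaluates $F$ at a point with residual at most $\delta^Q$.

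**Claim.** *If $v\in\mathbb K^j$ is near and not successful, there are $u\in Y_j(v)$ and $a\in K(x^\circ,v)$ such that*

$$u\approx a,\qquad0<\operatorname{ord}a<\infty. \tag{3.6}$$

For $j=0$ the claim contradicts Lemma 3.1, so it suffices to prove it. We use downward induction on $j$.

For $j=n$, take $u=a=\|F(v)\|$. Its order is positive because $F$ is Lipschitz on the ball, and finite because $v$ is not successful.

Assume the claim for $j+1$, and let $v\in\mathbb K^j$ be near and not successful. Put $w=(x^\circ,v)$, and let $z^\circ$ be coordinate $j+1$ of $x^\circ$. Call $z$ a *sample* if the computation of some $Y_j^N(v)$ calls $Y_{j+1}^N(v,z)$. For a sample $z$, the tuple $(v,z)$ is not successful.

*Step 1: reduction to finitely many functions.* Fix a rational $\kappa$ with $0<\kappa<\operatorname{ord}(x^{(j+1)}-z^\circ)$, and let $P=\{z:|z-z^\circ|\le\delta^\kappa\}$. For each $z\in P$, the tuple $(v,z)$ is near.

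By the induction hypothesis and saturation, there are one finite $N$ and finitely many functions $g_1,\dots,g_M$ definable over $w$ such that $P=P_0\cup\dots\cup P_M$. Here $P_0$ consists of the $z\in P$ for which $(v,z)$ is successful at depth $N$. For $l\ge1$, with $\eta=1/N$, the set $P_l$ consists of the $z\in P$ such that

$$\delta^N\le|g_l(z)|\le\delta^\eta,\qquad|u-g_l(z)|\le\delta^{3\eta}|g_l(z)|\ \text{ for some }u\in Y_{j+1}^N(v,z). \tag{3.7}$$

A search of fixed depth uses boundedly many definable operations, and all its evaluation points lie in $\mathbb B(x^*,b)$. Thus each $P_l$ is definable with parameters from $\mathbb K$ and has finitely many boundary points. No sample lies in $P_0$.

Apply Lemma 3.2 to all the functions $g_l$, $S_{g_l}$ and $S_{g_l}'$, set to zero where undefined. This gives a finite set $\Xi\subset K(w)$ containing $z^\circ$.

*Step 2: the best approximable point.* Among the $\xi\in\Xi$ with $\operatorname{ord}(\xi-z^\circ)>\kappa$, choose one that maximizes

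$$\sup\{\operatorname{ord}(\hat z-\xi):\hat z\in Z(v)\},$$

and call the maximum $\ell^*$. Since $x^{(j+1)}\in Z(v)$, we have $\kappa<\ell^*\le\infty$. Moreover,

$$\hat z\in Z(v),\ \operatorname{ord}(\hat z-z^\circ)>\kappa\quad\Longrightarrow\quad\operatorname{ord}(\hat z-\xi')\le\ell^*\ \text{ for all }\xi'\in\Xi. \tag{3.8}$$

Indeed, for the points $\xi'$ excluded from the maximization, this order is at most $\kappa$.

Choose $\ell_0\in(\kappa,\ell^*)$ so that $\operatorname{ord}(\xi'-\xi)\notin(\ell_0,\ell^*)$ whenever $\xi'$ belongs to $\Xi$ or is a boundary point of some $P_l$. The convex set

$$W=\{\xi+t:t>0,\ \ell_0<\operatorname{ord}t<\ell^*\}\subset P$$

is then contained in, or disjoint from, each $P_l$.

For every rational $\ell\in(\ell_0,\ell^*)$, choose $\hat z_\ell\in Z(v)$ with $\operatorname{ord}(\hat z_\ell-\xi)>\ell$. The points

$$\hat z_\ell+e\delta^\ell+i\delta^{\ell+\eta},\qquad e\in\{1,2\},\quad i\in\{-1,0,1\}, \tag{3.9}$$

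are samples in $W$. Hence $W\subset P_l$ for some $l\ge1$. Write $g=g_l$ and $S=S_g$.

All $\ell\in(\ell_0,\ell^*)$ determine the same gap $I$ at $\xi$, and $\operatorname{ord}\rho_+\le\ell_0<\ell^*\le\operatorname{ord}\rho_-$. On its core, $g(\xi+t)\approx At^\beta$ with $A\in K(w)$. By (3.7),

$$\eta\le\operatorname{ord}A+\beta\ell\le N\qquad(\ell_0<\ell<\ell^*). \tag{3.10}$$

If $\beta=0$, then (3.7) at $\hat z_\ell+\delta^\ell$ gives (3.6) with $a=A$.

*Step 3: the case $\beta\ne0$.* Now (3.10) forces $\ell^*<\infty$. Apply (2.2) to the data that (3.7) supplies at the points (3.9). By Lemma 3.3, we obtain $\hat S_{\ell,e}\in Z(v)$ with

$$\operatorname{ord}\big(\hat S_{\ell,e}-S(\hat z_\ell+e\delta^\ell)\big)\ge\ell+\eta,\qquad\operatorname{ord}(\hat S_{\ell,e}-\xi)>\ell\qquad(e=1,2). \tag{3.11}$$

By Lemma 3.2(b), $S'(\xi+t)\asymp Bt^\sigma$ on $I$, with $\approx$ on $I^\circ$, for some $B\in K(w)$ and $\sigma\in\mathbb R$. Put

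$$\omega(\ell)=\operatorname{ord}B+\sigma\ell,$$

which may be $+\infty$. For $t\in I^\circ$, the difference $S(\xi+2t)-S(\xi+t)\asymp Bt^{\sigma+1}$ has order greater than $\operatorname{ord}t$, by (3.3). So $\omega>0$ on $(\ell_0,\ell^*)$, and $\omega(\ell^*)\ge0$. Two cases remain.

*Case 1: $\omega(\ell^*)>0$.* Put $t^*=\delta^{\ell^*}$ if $\ell^*<\operatorname{ord}\rho_-$, and $t^*=3\rho_-$ otherwise. Then $t^*\in I$ and $\operatorname{ord}t^*=\ell^*$. Let $\zeta=S(\xi+t^*)$. The mean value theorem gives

$$\operatorname{ord}\big(S(\hat z_\ell+\delta^\ell)-\zeta\big)\ge\ell+\min\{\omega(\ell),\omega(\ell^*)\}.$$

Take a rational $\ell$ close enough to $\ell^*$ and put $\hat z=\hat S_{\ell,1}$. By (3.11),

$$\operatorname{ord}(\hat z-\zeta)>\ell^*,\qquad\operatorname{ord}(\hat z-z^\circ)>\kappa. \tag{3.12}$$

If $\ell^*<\operatorname{ord}\rho_-$, then $t^*\in I^\circ$, and (3.3) gives $\operatorname{ord}(\zeta-\xi)>\ell^*$. Hence $\operatorname{ord}(\hat z-\xi)>\ell^*$, contrary to (3.8). Therefore $t^*=3\rho_-$, and so $\zeta\in K(w)$.

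The sample $\hat z$ lies in $P_{l'}$ for some $l'\ge1$. By (3.8), (3.12) and Lemma 3.2(a), we have $g_{l'}(\zeta)\approx g_{l'}(\hat z)$. Thus (3.7) at $\hat z$ gives (3.6) with $a=g_{l'}(\zeta)$.

*Case 2: $\omega(\ell^*)=0$.* Then $\sigma<0$ and $\operatorname{ord}B=-\sigma\ell^*\in(0,\infty)$. Put $a=B\int_1^2\tau^\sigma d\tau\in K(w)$. For rational $\ell$ close to $\ell^*$ we have $\omega(\ell)<\eta$. Integrating $S'$ and using (3.11), we get

$$D(\ell):=\hat S_{\ell,2}-\hat S_{\ell,1}\approx a\,\delta^{(\sigma+1)\ell}.$$

Fix such an $\ell$. Choose an integer $p\ge2$ so large that this relation also holds at $\ell'=(1-1/p)\ell$. Since $p\ell'=(p-1)\ell$, the powers of $\delta$ cancel in

$$u=\frac{D(\ell')^p}{D(\ell)^{p-1}}\approx a.$$

This number belongs to $Y_j(v)$, so (3.6) holds. The claim and the lemma follow. □

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 3.1 hold with arbitrary $\gamma,\nu\in(0,1]$, let Assumption 3.2 hold, and let $Q>1$. There are $r,C>0$ and $N_0\ge2$, depending only on $F$, $x^*$, $Q$ and the constants in the assumptions, with the following property. If an iterate $x_{k_0}$ of Algorithm 1 lies in $\mathbb B(x^*,r)$, then the iterates stop at or converge to some $\bar x\in X^*$, and every iteration $k\ge k_0$ satisfies*

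$$\|F_{k+1}\|\le\|F_k\|^Q,\qquad\mathrm{dist}(x_{k+1},X^*)\le C\,\mathrm{dist}(x_k,X^*)^{\gamma Q},\qquad\|x_k-\bar x\|\le C\|F_k\|^{1/N_0}.$$

*Each of these iterations uses one Jacobian and at most $C$ function values. In particular, $\|x_k-\bar x\|\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ further evaluations, uniformly in $x_{k_0}$.*

*Proof.* Let $L$ be a Lipschitz constant of $F$ on $\mathbb B(x^*,b)$, and take $N_0$ and $\bar\delta$ from Lemma 3.4. Choose $r$ such that

$$Lr\le\min\{\bar\delta,1/N_0\},\qquad r+\sum_{i\ge0}(Lr)^{Q^i/N_0}\le b/2.$$

Suppose that $x_k\in\mathbb B(x^*,b/2)$ and $0<\delta_k\le Lr$. Either (2.3) holds, or Step 3 succeeds at a depth $N\le N_0$. In both cases

$$\delta_{k+1}\le\delta_k^Q,\qquad\|x_{k+1}-x_k\|\le\delta_k^{1/N_0}, \tag{3.13}$$

and the cost is bounded by Remark 2.1. By induction, the iterates stay in $\mathbb B(x^*,b/2)$ and (3.13) holds for all $k\ge k_0$. Summing the steps gives convergence to a zero $\bar x$ and the bound on $\|x_k-\bar x\|$.

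A point of $X^*$ nearest to $x_k$ lies in $\mathbb B(x^*,b)$. Hence (3.1) gives

$$c\,\mathrm{dist}(x_{k+1},X^*)\le\delta_k^{\gamma Q}\le\big(L\,\mathrm{dist}(x_k,X^*)\big)^{\gamma Q}.\qquad\square$$

The error bound enters only in the distance estimate, and the Hölder continuity of $J$ is not used. The choice $Q=3$ gives cubic convergence of the residuals, and $Q\ge3/\gamma$ gives at least cubic convergence of the distances. The order in [7] equals three only when $\gamma=\nu=1$.

In the range covered by [7], the search need not cost anything.

**Theorem 3.2.** *Let Assumption 3.1 and (1.4) hold, and let $1<Q\le7/6$. If $x_0$ is close enough to $x^*$, Algorithm 1 never enters Step 3, and its iterates are those of the AATLM algorithm. Definability is not required.*

*Proof.* Condition (1.4) gives $\gamma>2/3$ and $\gamma\nu>1/2$. Suppose that $x_k\in\mathbb B(x^*,b/2)$, that $\delta_k$ is small and that $\mu_k\in[m_0,\mu_0]$. Since $\theta>0$, the quotient $\lambda_k/\delta_k$ lies between positive constants.

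As in [1], compare $\tilde d_k$ with the step to a nearest solution, which has length $O(\delta_k^\gamma)$. This gives

$$\|F_k+J_k\tilde d_k\|^2+\lambda_k\|\tilde d_k\|^2=O\big(\delta_k^{2\gamma(1+\nu)}+\delta_k^{2\gamma+1}\big)=O(\delta_k^{2\gamma+1}).$$

Hence $\tilde d_k=O(\delta_k^\gamma)$ and $F(y_k)=O(\delta_k^{\gamma+1/2})$. From $\lambda_k\|\hat d_k\|^2\le\|F(y_k)\|^2$, (2.1) and (3.1), we obtain

$$s_k=O(\delta_k^\gamma),\qquad F(x_k+s_k)=O(\delta_k^{\gamma+1/2}).$$

Both $Ared_k$ and $Pred_k$ equal $\delta_k^2(1+o(1))$. So $r_k>q_2$, the step is accepted, and $\mu_{k+1}\in[m_0,\mu_0]$. Since $\gamma+1/2>7/6$, test (2.3) holds. The induction in the proof of Theorem 3.1 now applies with $N_0=2$. □

## 4. Examples and a lower bound

**Example 4.1.** The first two test problems of [7], with fractional powers read as powers of absolute values, are

$$F(x)=\big(x^{(1)}+10x^{(2)},\ x^{(3)}-x^{(4)},\ |x^{(2)}-2x^{(3)}|^p,\ |x^{(1)}-x^{(4)}|^p\big),\qquad p\in\{3/2,4/3\}.$$

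The four linear forms are independent, so the best exponents are $\gamma=1/p$ and $\nu=p-1$. Thus (1.4) fails. These maps are semialgebraic, and Theorem 3.1 with $Q=3p$ gives cubic convergence to the solution.

**Example 4.2.** Theorem 3.1 is false for the unmodified AATLM algorithm. For $F(x)=x^2$, put $t=4x_k^2/(4x_k^2+\lambda_k)\in(0,1)$. Since $\alpha_k\le2$,

$$\frac{x_k+s_k}{x_k}=\Big(1-\frac t2\Big)\Big(1-\frac{\alpha_kt}2\Big(1-\frac t2\Big)\Big)\ge\frac14,$$

so the convergence is at best linear.

**Example 4.3.** On $[-1,1]$, the $C^1$ function $\varphi(t)=\sum_{i\ge2}2^{-i}|t|^{2-1/i}$ is definable in $\mathbb R_{an^*}$. Theorem 3.1 therefore applies at the origin to

$$F(t,z)=\big((z-\varphi(t))^3,\ t^9\big),$$

with $\gamma=1/9$ and $\nu=1/2$. The exponents of $\varphi$ accumulate at $2$. Hence the valley $z=\varphi(t)$ has no Puiseux expansion, and no finite sum of powers approximates it within $O(t^2)$.

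We next show that o-minimality alone is not enough. Let $\mathbb R_{an,\exp}$ be the expansion of $\mathbb R_{an}$ by the exponential function. The proof uses an adversary in the tradition of Brent, Winograd and Wolfe [21].

**Theorem 4.1.** *Let $\gamma,\nu\in(0,1]$ satisfy $\gamma(1+\nu)\le1$. Consider any deterministic method that evaluates $F$ and $F'$ at points $x_1,x_2,\dots\in\mathbb R$, each determined by the earlier answers. There is a $C^1$ function $F:\mathbb R\to\mathbb R$ such that:*

- *$F$ is definable in $\mathbb R_{an,\exp}$ and $|F|$ has bounded level sets;*
- *$FF'$ vanishes only at the unique zero $x^*$ of $F$;*
- *Assumption 3.1 holds at $x^*$ with exponents $\gamma$ and $\nu$;*
- *$|x_k-x^*|\ge\exp(-Ck^2\log(k+1))$ for some $C$ and all $k\ge1$.*

*Proof.* Put $T(y)=1/(1+\log(1+1/|y|))$ and $T(0)=0$. For $y\ne0$,

$$yT'(y)=\frac{T(y)^2}{1+|y|},\qquad\frac1{|y|}=E(T(y)),\quad\text{where }E(t)=e^{1/t-1}-1.$$

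For a power series $\psi=\sum c_it^i$, let $\|\psi\|_*=\sum|c_i|2^i$. This norm is submultiplicative. Given $\|\psi\|_*\le1/2$ and $x^*\in\mathbb R$, define $X$ and $F$ by

$$X(y)=x^*+y+|y|\psi(T(y)),\qquad F(X(y))=|y|^{1/\gamma}. \tag{4.1}$$

For $y\ne0$ we have $|X'(y)-1|\le1/2$, and $yX''(y)$ is bounded. So $X$ is a bi-Lipschitz bijection, which gives the error bound. The function

$$F'(X(y))=\frac{|y|^{1/\gamma-1}\operatorname{sgn}y}{\gamma X'(y)}$$

tends to $0$ as $y\to0$, and its derivative in $y$ is $O(|y|^{\nu-1})$ near $0$. Hence every $F$ of the form (4.1) has the first three properties.

We construct $X$ as a limit, starting from $X_0(y)=y$. Suppose that $X_k$ and nonzero $y_1,\dots,y_k$ with $X_k(y_i)=x_i$ are given. The answers computed from $X_k$ determine $x_{k+1}$.

Let $\psi_k$ be the Hermite interpolation polynomial of $E$ at the nodes $T(y_1),\dots,T(y_k)$, each listed twice, and let $\psi_0=0$. Then $H_k(y)=1-|y|\psi_k(T(y))$ vanishes together with its derivative at $y_1,\dots,y_k$. Set

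$$\varepsilon_k=\frac{2^{-k-2}}{1+\|\psi_k\|_*},\qquad X_{k+1}=X_k\pm\varepsilon_kH_k,$$

with the sign chosen so that $|x_{k+1}-X_{k+1}(0)|\ge\varepsilon_k$. Then $y_{k+1}=X_{k+1}^{-1}(x_{k+1})$ satisfies $|y_{k+1}|\ge2\varepsilon_k/3$. All $X_k$ and their limit $X$ have the form (4.1), and the limit is consistent with every answer given.

Let $\Lambda_k=\max_{i\le k}1/T(y_i)\ge1$. On complex discs of radius $1/(2\Lambda_k^2)$ centered in $[1/\Lambda_k,1]$, we have $|1/t|\le\Lambda_k+1$ and thus $|E|\le2e^{\Lambda_k}$. By Cauchy's estimate, the divided differences of $E$ of order $i$ at the nodes are at most $2e^{\Lambda_k}(2\Lambda_k^2)^i$ in modulus. Newton's interpolation formula gives

$$\|\psi_k\|_*\le e^{\Lambda_k}(6\Lambda_k^2)^{2k}.$$

Consequently, $\Lambda_{k+1}\le\Lambda_k+C_1k\log(2\Lambda_k)$ for $k\ge1$, with an absolute constant $C_1$. Induction yields $\Lambda_k=O(k^2\log(k+1))$. Finally, $|x_k-x^*|\ge|y_k|/2\ge e^{-\Lambda_k}/2$. □

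For an o-minimal structure $\mathcal S$, let $\mathcal P(\mathcal S)$ be the class of $C^1$ maps $F$ with the following properties: the restrictions of $F$ to balls are definable in $\mathcal S$, the level sets of $\|F\|$ are bounded, $J^TF$ vanishes only on $X^*$, and Assumption 3.1 holds at each solution with some exponents.

**Corollary 4.1.** *For an o-minimal expansion $\mathcal S$ of $\mathbb R_{an}$, the following are equivalent.*

*(a) $\mathcal S$ is polynomially bounded.*

*(b) There is a deterministic method which, for each $F\in\mathcal P(\mathcal S)$ and each starting point, generates a sequence that comes within $\varepsilon$ of $X^*$ after $O(\log\log(1/\varepsilon))$ evaluations of $F$ and $J$. The constant may depend on $F$ and the starting point, and each iterate counts as an evaluation point.*

*Proof.* Assume (a). By Theorem 2.1, Algorithm 1 stops at a solution or has a cluster point in $X^*$. Theorem 3.1 then gives (b).

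If (a) fails, then $\mathcal S$ defines the exponential function, by Miller's dichotomy [22]. So $\mathcal P(\mathcal S)$ contain the functions of Theorem 4.1, which rules out (b). □

## 5. Conclusions

For maps definable in a polynomially bounded o-minimal structure, a finite search removes the exponent restriction from the convergence theorem of [7]. It yields any prescribed order, uniformly near any solution, with bounded work per iteration. For $Q\le7/6$ the method also reduces locally to that of [7] under (1.4).The higher order is paid for with additional function values, so the gain is best expressed by the total count $O(\log\log(1/\varepsilon))$. The depth $N_0$ comes from a compactness argument and is not explicit. The size of the search grows very rapidly with $n$ and $N_0$, and we make no claim about numerical performance. Explicit bounds for semialgebraic systems and rules for pruning the search are natural next questions.

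## References

1. N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, In: *Topics in numerical analysis*, Vienna: Springer, 2001, 239–249.
2. J. Y. Fan, The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence, *Math. Comp.*, **81** (2012), 447–466.
3. J. Y. Fan, Accelerating the modified Levenberg–Marquardt method for nonlinear equations, *Math. Comp.*, **83** (2014), 1173–1187.
4. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.*, **45** (2019), 2771–2806. arXiv:1703.07461.
5. H. Y. Wang, J. Y. Fan, Convergence rate of the Levenberg–Marquardt method under Hölderian local error bound, *Optim. Methods Softw.*, **35** (2020), 767–786.
6. L. Zheng, L. Chen, Y. Tang, Convergence rate of the modified Levenberg–Marquardt method under Hölderian local error bound, *Open Math.*, **20** (2022). https://doi.org/10.1515/math-2022-0485
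7. D. Zhu, Y. Yang, M. Cao, An accelerated adaptive two-step Levenberg–Marquardt method with the modified Metropolis criterion, *AIMS Math.*, **9** (2024), 24610–24635.
8. C. Lee, S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, 2026. arXiv:2602.10470.
9. A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.*, **359** (2006), 111–122.
10. M. Giusti, J.-C. Yakoubsohn, Numerical approximation of multiple isolated roots of analytic systems, 2017. arXiv:1707.06301.
11. A. P. Morgan, A. J. Sommese, C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.*, **63** (1992), 391–409.
12. M. Karapetyants, V. Kolmogorov, J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, 2026. arXiv:2607.06329.
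13. E. Schröder, Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen, *Math. Ann.*, **2** (1870), 317–365.
14. C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic*, **68** (1994), 79–94.
15. L. van den Dries, P. Speissegger, The real field with convergent generalized power series, *Trans. Amer. Math. Soc.*, **350** (1998), 4377–4421.
16. L. van den Dries, *Tame topology and o-minimal structures*, Cambridge: Cambridge University Press, 1998.
17. L. van den Dries, P. Speissegger, O-minimal preparation theorems, In: *Model theory and applications*, Quad. Mat., **11**, Rome: Aracne, 2002, 87–116.
18. C. C. Chang, H. J. Keisler, *Model theory*, 3rd ed., Amsterdam: North-Holland, 1990.
19. L. van den Dries, A. H. Lewenberg, T-convexity and tame extensions, *J. Symbolic Logic*, **60** (1995), 74–102.
20. I. Kaplansky, Maximal fields with valuations, *Duke Math. J.*, **9** (1942), 303–321.
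21. R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.*, **20** (1973), 327–341.
22. C. Miller, Exponentiation is hard to avoid, *Proc. Amer. Math. Soc.*, **122** (1994), 257–259.
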